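\documentclass[final]{siamart171218}

\usepackage{amsfonts,amssymb}

\newsiamthm{Defn}{Definition}
\newsiamthm{Prob}{Problem}
\newsiamremark{Remark}{Remark}
\newsiamremark{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}

\headers{Lifting stabilizability through symmetry quotients}{}

\title{Coron's condition decides when stabilizability lifts from an exponentially stabilizable symmetry quotient of an analytic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an analytic control affine system with independent input vector fields, invariant under a free and proper action of a Lie group, whose quotient has a stabilizable linearization. We determine exactly when the system is locally asymptotically stabilizable by continuous time-invariant state feedback. Each equilibrium of the quotient produces a constant velocity along the group, and this defines a steady-state map into the Lie algebra. We prove that the system is stabilizable if and only if this map satisfies Coron's stable homotopy condition. There is no restriction on the dimensions, on the singularity of the map or on the curvature of the control distribution. When the number of inputs equals the dimension of the group, the criterion is that the steady-state map has an isolated zero of degree $\pm1$. Within this class, static and dynamic stabilizability coincide. As an application we characterize the analytic plants with stabilizable linearization that can be stabilized together with integrators of their outputs. The Lyapunov function is obtained from the $h$-principle for submersions and from resolution of singularities.
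\end{abstract}

\section{Introduction}
Most constructive methods of non-linear stabilization treat a small system first and then extend the feedback to the remaining states. Forwarding \cite{MazencPraly} and immersion and invariance \cite{AstolfiOrtega} are two examples. Each method has its own sufficient conditions. When these fail, one would like to know whether only the method has failed or no stabilizing feedback exists.

The quotients of Tabuada and Pappas \cite{TabuadaPappas} give a setting for this question that is independent of any design method. Chingozha, Nyandoro and van Wyk \cite{Source} asked when a control affine system with a stabilizable quotient is itself locally stabilizable. They looked for a Lyapunov function among the solutions of a system of partial differential equations and gave sufficient conditions for its integrability, among them flatness of a connection. They left open the opposite question, namely when stabilizability passes to a quotient. Linear systems were treated earlier in \cite{PappasLafferriere}. For non-linear systems some assumption on the fibres is needed if the answer is to be a test. Indeed, the fibre may carry an arbitrary uncontrolled vector field, and asymptotic stability of homogeneous polynomial vector fields is undecidable \cite{Shevchenko}.

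The classical quotients are those by a symmetry group \cite{GrizzleMarcus}. For these the corresponding controllability question has a clean answer: San Martin and Crouch \cite{SanMartinCrouch} showed that an accessible system on a principal bundle with compact group is controllable exactly when its quotient is. Stabilizability does not lift so simply. The nonholonomic integrator has a fully actuated quotient and is not stabilizable \cite{Brockett}. The obstruction is topological. It comes from the index of a stable equilibrium \cite{KZ}, and Coron expressed it in terms of homology and stable homotopy \cite{Coron90,CoronBook}; see \cite{Kvalheim,Jongeneel} for recent extensions. These conditions are necessary, but in general they are not sufficient. Complete criteria for continuous stabilization are known mainly in the plane \cite{Kawski,DMK,CoronPraly}.

We show that Coron's condition is the only obstruction to lifting stabilizability through a symmetry quotient, provided the system is analytic and control affine with independent input vector fields, and the quotient has a stabilizable linearization. The condition can be read from the steady-state map $\cH$, which sends each equilibrium of the quotient to the velocity that it produces along the group. We also obtain an answer to the opposite question in this class: if one of these systems is a quotient of a stabilizable system, then it is stabilizable.

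For the group $\R^\kappa$ the problem is that of integral control, and the closest positive results belong to that subject. They assume that $\cH$ has a derivative of full rank \cite{Davison}, that it is strongly monotone \cite{DesoerLin}, or that a choice of set point $\sigma(z)$ makes $\dot z=\cH(\sigma(z))$ contracting \cite{SimpsonPorco}. Continuous right inverses are also central to \cite{CMJ}. Coron and Praly \cite{CoronPraly} observed that a system may be stabilizable after the addition of an integrator without being stabilizable before. This phenomenon occurs in our class: in Example~\ref{ex:hopf} the system is stabilizable although no continuous set point $\sigma$ works. The proof therefore cannot proceed by inverting $\cH$. We construct instead a family of functions, each with possibly many critical points, such that at every critical point the group variable moves towards its target. The topological condition supplies a candidate for the gradient, and the $h$-principle turns it into a true gradient. Resolution of singularities then lets us shrink the construction to the equilibrium with uniform bounds.

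Section~\ref{sec:prelim} collects the definitions and the published results that we use. Section~\ref{sec:problem} states the problem and introduces the steady-state map. The main theorem, its corollaries and two examples are in section~\ref{sec:main}. Section~\ref{sec:proof} contains the proofs, and section~\ref{sec:conc} discusses what remains open.

\section{Mathematical preliminaries}
\label{sec:prelim}
Smooth means $C^\infty$ and analytic means real analytic. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Control theory}
Let $\Sigma$ be a control system $\dot x=f(x,u)$ with $u\in\R^r$ and $f(p_0,0)=0$.

\begin{Defn}
The system $\Sigma$ is \textbf{stabilizable} if there is a continuous feedback $u(x)$ with $u(p_0)=0$ for which $p_0$ is locally asymptotically stable, all solutions of the closed loop being taken into account. It is \textbf{dynamically stabilizable} if, for some $j\ge0$, its product with the system $\dot\xi=v$ on $\R^j$ is stabilizable at $(p_0,0)$.
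\end{Defn}

A continuous vector field with an asymptotically stable zero has a smooth strict Lyapunov function \cite{Kurzweil}. Hence the zero is isolated and has index $\pm1$ \cite{KZ}. The Lyapunov inequality is an open condition away from $p_0$, so a stabilizing feedback can always be replaced by one that is smooth away from $p_0$.

Following \cite{TabuadaPappas}, $\Sigma$ is a local \textbf{quotient} of a system $\hat f$ if there are a submersion $\phi$ and a smooth map $\psi$, respecting the chosen equilibria, with $T\phi\,\hat f(\hat x,\hat u)=f(\phi(\hat x),\psi(\hat x,\hat u))$. In coordinates $\hat x=(x,\xi)$, a closed loop of $\hat f$ is a dynamic feedback for $\Sigma$. Thus $\Sigma$ is dynamically stabilizable exactly when it is a local quotient of a stabilizable system.

\subsection{Stable homotopy}
We write $\pi^s_j$ for reduced stable homotopy groups and $*$ for the join of spaces.

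\begin{Defn}\cite{Coron90,CoronBook}
A continuous germ $F:(\R^a,0)\to(\R^b,0)$ satisfies \textbf{Coron's condition} if, for every small neighbourhood $U$ of $0$, the homomorphism
\[
F_*:\pi^s_{b-1}\bigl(U\setminus F^{-1}(0)\bigr)\longrightarrow\pi^s_{b-1}(\R^b\setminus\{0\})\cong\mathbb Z
\]
is onto. For $b=0$ the condition holds by convention.
\end{Defn}

The condition implies that $F_*$ is also onto in reduced homology $\tilde H_{b-1}$.

\begin{lemma}
\label{lem:invariance}
Coron's condition is unaffected by a diffeomorphism of the source, by multiplication of $F$ by a continuous invertible matrix function, by the addition of variables on which $F$ does not depend, and by the replacement of $F$ with $F\times\id_{\R^j}$.
\end{lemma}

\begin{proof}
The first three statements are immediate. If $U$ and $U'$ are balls, the complement of the zero set of $F\times\id$ in $U\times U'$ is homotopy equivalent to $(U\setminus F^{-1}(0))*S^{j-1}$. Under this equivalence $F\times\id$ becomes the $j$-fold suspension of $F$.
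\end{proof}

Let $L$ be a non-empty proper subpolyhedron of $S^d$, and let $\varrho$ be a retraction of a closed neighbourhood of $L$ onto $L$. Let $\lambda:S^d\to[0,1]$ be continuous, equal to $0$ near $L$ and equal to $1$ outside that neighbourhood. Define $\mu:S^d\to L*(S^d\setminus L)$ by $\mu(x)=(1-\lambda(x))\varrho(x)+\lambda(x)x$. The next theorem combines Spanier--Whitehead duality with the Freudenthal suspension theorem.

\begin{theorem}\cite[Part III]{Adams}
\label{thm:duality}
The assignment $u\mapsto(u*\id)\circ\mu$ induces a bijection from the stable homotopy classes of maps $L\to S^{a-1}$ onto $\pi^s_{d-a}(S^d\setminus L)$. If $a\ge2$ and $\dim L\le2a-3$, each of these stable classes is represented by a continuous map $L\to S^{a-1}$.
\end{theorem}

\subsection{Analytic geometry}
We use the following properties of subanalytic sets \cite{DriesMiller}. Compact subanalytic pairs can be triangulated. If $X$ is an analytic set through $0$ and $B$ is a small closed ball centred at $0$, then $(B,X\cap B)$ is homeomorphic to the cone over $(\partial B,X\cap\partial B)$. An analytic function on a sphere has finitely many critical values. A positive globally subanalytic function of $\tau>0$ is bounded below by a power of $\tau$ as $\tau\to0$. We also use Hironaka's principalization theorem.

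\begin{theorem}\cite{Hironaka,BM}
\label{thm:hironaka}
Let $I\ne0$ be an ideal generated by finitely many analytic functions on a connected analytic manifold. Over any relatively compact open subset there is a proper analytic map $\pi$ from an analytic manifold, which is a diffeomorphism outside the zero set of $I$, such that near each point $\pi^*I$ is generated by a monomial in suitable coordinates.
\end{theorem}

\subsection{Functions without critical points}
Let $Z\ne\R^r$ be an open subset of $\R^r$ that contains $\{|v|\ge1\}$. Let $\mathcal P(Z)$ be the space of smooth functions on $Z$ that have no critical points and equal $|v|$ near $\{|v|\ge2\}$. Let $\mathcal Y(Z)$ be the space of continuous nowhere vanishing vector fields on $Z$ that equal $v/|v|$ near $\{|v|\ge2\}$. Compact families are understood to satisfy these equalities on a common neighbourhood.

No component of $Z\cap\{|v|<2\}$ has compact closure in $Z$, because the ball $\{|v|<2\}$ is connected and is not contained in $Z$. The relative parametric $h$-principle of Phillips and Gromov therefore applies, and gives the following.

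\begin{theorem}\cite{Phillips}, \cite[section 7.2]{EM}
\label{thm:phillips}
The gradient map $\mathcal P(Z)\to\mathcal Y(Z)$ is a weak homotopy equivalence.
\end{theorem}

\section{Problem statement}
\label{sec:problem}
We study the problem of \cite{Source} for quotients by a symmetry group.

\begin{Prob}
\label{prob:main}
Let $\Sigma$ be the system $\dot x=f(x,u)=f_0(x)+\sum_{i=1}^ru^if_i(x)$, $r\ge1$, on a manifold $M$, with $f_0(p_0)=0$. Assume that
\begin{enumerate}
\item a Lie group $G$ of dimension $\kappa\ge1$ acts freely and properly on $M$ and preserves $f_0,\dots,f_r$,
\item the manifold, the action and the vector fields are analytic,
\item the vectors $f_1(p_0),\dots,f_r(p_0)$ are linearly independent,
\item the quotient system $\tilde\Sigma$ on $M/G$ has a stabilizable linearization at the image $q_0$ of $p_0$.
\end{enumerate}
\textbf{Determine whether $\Sigma$ is stabilizable at $p_0$.}
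\end{Prob}

The last assumption says that a smooth feedback makes $q_0$ locally exponentially stable. Choose an analytic local trivialization of $M\to M/G$, coordinates $y$ centred at $q_0$, and coordinates $z$ centred at the identity of $G$. By invariance, $\Sigma$ takes the form
\begin{equation}
\label{eq:invariant}
\dot y=g(y,u),\qquad\dot z=L_0(z)\,h(y,u),\qquad L_0(0)=I.
\end{equation}
Here $g$ and $h$ are affine in $u$ and vanish at the origin, and $h$ takes values in the Lie algebra $\mathfrak g\cong\R^\kappa$. The first equation is $\tilde\Sigma$. Since its linearization is stabilizable, $g$ is a submersion at the origin. The equilibria of the quotient therefore form a germ of an $r$-dimensional analytic manifold
\[
\mathcal E=\{(y,u):g(y,u)=0\}.
\]

\begin{Defn}
The \textbf{steady-state map} of the quotient is the analytic germ
\[
\cH=h|_{\mathcal E}:(\mathcal E,0)\cong(\R^r,0)\longrightarrow(\mathfrak g,0).
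\]
\end{Defn}

Take $g$ together with coordinates on $\mathcal E$ as coordinates on the $(y,u)$ space. Then $h=\cH+\Gamma g$ for a matrix function $\Gamma$. By Lemma~\ref{lem:invariance}, $\cH$ satisfies Coron's condition if and only if $f$ does. In particular this property does not depend on the trivialization.

\section{Main result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Under the assumptions of Problem~\ref{prob:main} the following statements are equivalent.
\begin{enumerate}
\item $\Sigma$ is stabilizable.
\item $\Sigma$ is dynamically stabilizable, that is, it is a local quotient of a stabilizable system.
\item Some continuous feedback vanishing at $p_0$ makes $p_0$ an isolated zero of index $\pm1$ of the closed loop.
\item The steady-state map $\cH$ satisfies Coron's condition.
\end{enumerate}
When they hold, there is an integer $d$ such that every smooth control affine system whose vector fields have the same $d$-jets at $p_0$ as $f_0,\dots,f_r$ is stabilizable, whether or not it is invariant.
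\end{theorem}

In several cases the fourth statement is elementary.

\begin{corollary}
\label{cor:explicit}
Under the assumptions of Problem~\ref{prob:main} the following hold.
\begin{enumerate}
\item If $r<\kappa$, then $\Sigma$ is not stabilizable.
\item If $r=\kappa$, then $\Sigma$ is stabilizable if and only if $0$ is an isolated zero of $\cH$ of degree $\pm1$.
\item If $\kappa\le4$, then $\Sigma$ is stabilizable if and only if, for small balls $B$, the map $\cH:B\setminus\cH^{-1}(0)\to\mathfrak g\setminus\{0\}$ is onto in reduced integral homology of degree $\kappa-1$.
\end{enumerate}
\end{corollary}

For $\kappa=1$ the last condition says that $\cH$ takes both signs arbitrarily near $0$. In the second case the degree is the signature of an explicit quadratic form whenever the local algebra of $\cH$ has finite dimension \cite{EisenbudLevine}.

The next corollary concerns integral action. The plant need not be control affine.

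\begin{corollary}
\label{cor:integral}
Let $\dot y=g(y,v)$ be an analytic plant with stabilizable linearization and analytic output $h(y,v)$, where $g$ and $h$ vanish at the origin. The system $\dot y=g(y,v)$, $\dot z=h(y,v)$ is dynamically stabilizable if and only if the restriction of $h$ to $\{g=0\}$ satisfies Coron's condition. In that case a continuous controller of the form $\dot v=u(y,v,z)$ suffices.
\end{corollary}

The first example shows that the theorem reaches systems that cannot be stabilized through a set point for the quotient.

\begin{Example}
\label{ex:hopf}
Let $w\in\R^4$ and $z\in\R^3$, and consider
\[
\dot w=u,\qquad\dot z=\cH(w)=Q(w)\,(w_1,w_2,w_3),
\]
\[
Q(w)=\Bigl(w_3^4+\bigl((2w_1+w_4)^2-|w|^2\bigr)^2\Bigr)\Bigl(w_2^4+\bigl((2w_1-w_4)^2-|w|^2\bigr)^2\Bigr).
\]
The zeros of $\cH$ on the unit sphere form the round circles $\pm C_1$ and $\pm C_2$, where
\[
C_1=\{w_3=0,\ 2w_1+w_4=1\},\qquad C_2=\{w_2=0,\ 2w_1-w_4=1\}.
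\]
The circles $C_1$ and $C_2$ are disjoint and linked, and they contain $e_4$ and $-e_4$ respectively.

The set $A=C_1\cup(-C_2)$ is disjoint from $-A$. Choose a continuous function $\ell$, positively homogeneous of degree one, that is positive on $A$ and negative on $-A$. Deforming $Q$ linearly to $1$ creates no zero of $(\cH,\ell)$ on the sphere, and the resulting map $(w_1,w_2,w_3,\ell)$ has degree one. Hence the feedback $u=(z,\ell(w))$ gives an isolated zero of index $\pm1$, and the system is stabilizable by Theorem~\ref{thm:main}.

On the other hand, no continuous $\sigma$ makes $\dot z=\cH(\sigma(z))$ asymptotically stable. For such a $\sigma$, the map $\sigma/|\sigma|$ would send a small $2$-sphere into $S^3\setminus(C_1\cup C_2)$. This is the complement of a Hopf link, so it is homotopy equivalent to a torus and its second homotopy group vanishes. Since $(w_1,w_2,w_3)$ has no zero on it, the index of $\cH\circ\sigma$ would be zero.
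\end{Example}

The second example shows that assumption 4 cannot be weakened to stabilizability of the quotient by smooth feedback.

\begin{Example}
\label{ex:sharp}
With $w,z\in\R$ and $\zeta\in\mathbb C$, consider
\[
\dot w=u,\qquad\dot\zeta=(i+w^2-|\zeta|^2)\zeta,\qquad\dot z=w^3+|\zeta|^2.
\]
The quotient by translations in $z$ is stabilized by $u=-w$. The feedback $u=z$ gives an isolated zero of index $\pm1$. However, as long as $|w|\le1$ and $\zeta\ne0$,
\[
\frac{d}{dt}\bigl(z+\log|\zeta|\bigr)=w^2(1+w)\ge0.
\]
So no trajectory with $\zeta(0)\ne0$ converges to the origin.
\end{Example}

\section{Proof}
\label{sec:proof}
The first statement of Theorem~\ref{thm:main} implies the second and the third. Each of these implies the fourth, by the argument of \cite{Coron90,CoronPraly}. In both cases, for some $j\ge0$, a continuous feedback for the product of $\Sigma$ with $\dot\xi=v$, $\xi\in\R^j$, has an isolated zero of index $\pm1$. The graph of this feedback maps arbitrarily small spheres into the complement of the zero set of $(x,\xi,u,v)\mapsto(f(x,u),v)$, and the composite has degree $\pm1$. By Lemma~\ref{lem:invariance}, $f$ and $\cH$ satisfy Coron's condition.

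It remains to construct a stabilizing feedback from the fourth statement.

\subsection{Normal form}

\begin{proposition}
\label{prop:normal}
After analytic changes of coordinates and of inputs that preserve the equilibrium, $\Sigma$ has the state $x=(w,\eta,z)\in\R^r\times\R^l\times\R^k$ and the form
\begin{equation}
\label{eq:normal}
\begin{bmatrix}\dot w\\ \dot\eta\\ \dot z\end{bmatrix}
=\mathcal M(x)\begin{bmatrix}u\\ \eta\\ H(w)\end{bmatrix},\qquad
\mathcal M(0)=\begin{bmatrix}I&0&0\\ \ast&A_0&0\\ \ast&\ast&I\end{bmatrix}.
\end{equation}
Here $\mathcal M$ and $H$ are analytic, $H(0)=0$, the matrix $A_0$ is Hurwitz, and the first equation is exactly $\dot w=u$. The germ $H$ satisfies Coron's condition if and only if $\cH$ does.
\end{proposition}

\begin{proof}
Start from \eqref{eq:invariant}. Split the input linearly as $u=(u',u'')$, so that $B=\partial g/\partial u'(0)$ is injective and $\partial g/\partial u''(0)=0$. By assumption 3, $\partial h/\partial u''(0)$ is injective. We may therefore split $h=(h',h'')$, and correspondingly $z=(z',z'')$, so that $\partial h''/\partial u''(0)=I$. The doubly primed variables are absent if no input acts along the group.

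Let $A=\partial g/\partial y(0)$. A Lyapunov matrix $S>0$ for a stable closed loop of $(A,B)$ satisfies $y^TSAy<0$ for all non-zero $y\in\ker B^TS$. Put
\[
T=(B^TSB)^{-1}B^TS,\qquad w'=Ty,\qquad\xi=y-Bw'\in\ker T.
\]
Take $(Tg(y,u),h''(y,u))$ as the new input $(u',u'')$. This change is affine in $u$ and invertible near the origin. It gives $\dot w'=u'$ and $\dot\xi=q(w',\xi)+b(y)u$. The matrix $A_0=\partial q/\partial\xi(0)$ is the restriction of $(I-BT)A$ to $\ker T$. It is Hurwitz, since $\xi^TSA_0\xi=\xi^TSA\xi<0$ for $\xi\ne0$.

Solve $q(w',\xi_0(w'))=0$ and put $\eta=\xi-\xi_0(w')$. Let $H(w')$ be the value of $h'$ at $\eta=0$, $u=0$. Then
\[
\dot\eta=A_1(y)\eta+B_1(y)u,\qquad h'=H(w')+A_2(y)\eta+B_2(y)u,\qquad h''=u'',
\]
with analytic coefficients and $A_1(0)=A_0$.

Finally, $\dot z=h+(L_0(z)-I)h$. Take $\dot z''$ as an input in place of $u''$. The old $u''$ differs from the new one by a linear combination of $H$, $\eta$ and the new inputs, with coefficients that vanish at $x=0$. Put $w=(w',z'')$, rename $z'$ as $z$, and regard $H$ as a function of $w$. This gives \eqref{eq:normal}. By Lemma~\ref{lem:invariance}, $H$ satisfies Coron's condition if and only if $f$ does.
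\end{proof}

If $k=0$, the feedback $u=-w$ gives a Hurwitz linearization and the theorem holds with $d=1$. From now on $k\ge1$, and $H:(\R^r,0)\to(\R^k,0)$ is an analytic germ that satisfies Coron's condition. In particular $H\not\equiv0$. We write $\Theta$ for the unit sphere of $\R^k$.

\subsection{From stable homotopy to a degree}

\begin{proposition}
\label{prop:degree}
We have $k\le r$, and if $k=r$ then $H$ has an isolated zero of degree $\pm1$. In all cases there is a continuous germ $u:(\R^r\times\R^k,0)\to(\R^r,0)$ such that $(w,z)\mapsto(u(w,z),H(w))$ has an isolated zero of degree $\pm1$.
\end{proposition}

\begin{proof}
Let $B$ be a small closed ball in $\R^r$. By the conic structure, $B\setminus H^{-1}(0)$ deformation retracts onto the open subset $\partial B\setminus H^{-1}(0)$ of an $(r-1)$-sphere. The group $\tilde H_{k-1}$ of this subset must map onto $\mathbb Z$. This is impossible if $k>r$. If $k=r$, it forces the subset to be the whole sphere and the degree of $H$ to be $\pm1$, and we take $u=z$.

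Suppose that $k\le r-1$. Let $S$ be a small sphere in $\R^r\times\R^k$, and put $L=\{(w,z)\in S:H(w)=0\}$. This is a proper subpolyhedron of $S$ that contains the sphere $w=0$, and
\[
\dim L\le r+k-2\le2r-3.
\]
By the conic structure and Coron's condition, there is a class in $\pi^s_{k-1}(S\setminus L)$ that $H/|H|$ maps to a generator. By Theorem~\ref{thm:duality} this class is represented by $(u*\id)\circ\mu$ for a continuous map $u:L\to S^{r-1}$. This means that the map
\[
\bigl((1-\lambda)\,u\circ\varrho,\ \lambda H/|H|\bigr):S\longrightarrow\R^{r+k}\setminus\{0\}
\]
has degree $\pm1$. Deform its second component linearly to $H$, and then its first component linearly to any continuous extension of $u$. Neither deformation creates a zero.

Now extend $u$ from $L$ to the cone $\{H=0\}$ inside $S$ so that it vanishes only at the vertex, and extend it to the whole ball by Tietze's theorem. The map $(u,H)$ vanishes only at the origin, and its degree is $\pm1$.
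\end{proof}

\subsection{A formal gradient}
Let $m(\tau)$ be the smallest among $1$ and the positive critical values of $|H|^2$ on the sphere $|w|=\tau$. For small $\tau$ this is a positive globally subanalytic function. We can therefore fix an integer $N\ge1$ such that, for all small $\tau>0$,
\begin{equation}
\label{eq:gap}
\text{$|H|^2$ has no critical value in $(0,4\tau^{2N}]$ on the sphere $|w|=\tau$.}
\end{equation}
Define a regularized direction of $H$ at scale $\tau$, and the open set on which it opposes $\theta$, by
\[
\Xi_\tau(v)=\frac{H(\tau v)}{\bigl(|H(\tau v)|^2+\tau^{2N}\bigr)^{1/2}},\qquad
O_\tau=\bigl\{(\theta,v)\in\Theta\times\R^r:|v|<2,\ \theta\cdot\Xi_\tau(v)<-\tfrac12\bigr\}.
\]

\begin{proposition}
\label{prop:formal}
For every small $\tau>0$ there is a continuous map $Y:\Theta\times\R^r\to\R^r$ that equals $v/|v|$ for $|v|\ge1$ and has all its zeros in $O_\tau$.
\end{proposition}

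\begin{proof}
Write $\Xi=\Xi_\tau$, and take $u$ from Proposition~\ref{prop:degree}. Fix $\epsilon$ so that the origin is the only zero of $(u,H)$ with $|w|,|z|\le\epsilon$. Since $H(0)=0$, we have $u(0,z)\ne0$ for $0<|z|\le\epsilon$. For small $\tau$ it follows that
\[
|u(w,z)-u(0,z)|<|u(0,z)|\quad\text{when } |w|\le\tau \text{ and } \epsilon/2\le|z|\le\epsilon.
\]
Interpolate from $u(w,z)$ to $u(0,z)$ across this shell, rescale both variables, and extend radially in $z$. This gives a continuous map $u_0(v,z)$, defined for $|v|\le1$ and $z\in\R^k$, with two properties. First, $u_0(v,z)=a(z/|z|)\ne0$ for $|z|\ge1$, where $a$ does not depend on $v$. Second, $(u_0,\Xi)$ has no zero on the boundary of the box $\mathcal B=\{|v|\le1,\ |z|\le3\}$, and its degree on $\mathcal B$ is $\pm1$.

Let $\mathcal U$ be the set of unit vectors $v$ for which $u_0(v,\cdot)$ has no zero. It is open in the unit sphere and contains the zeros of $\Xi$ on that sphere. Let $\varphi_s$ be the descending gradient flow of $|H(\tau v)|^2$ on the unit sphere. It fixes those zeros. By \eqref{eq:gap}, for large $T$ the map $\varphi_T$ carries the compact set
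\[
\{|H(\tau v)|\le2\tau^N\}=\{|\Xi(v)|^2\le4/5\}
\]
into $\mathcal U$. Put $u_1(v,z)=u_0(\varphi_T(v),z)$ for $|v|=1$ and $u_1(v,z)=a(z/|z|)$ for $|z|\ge1$, and extend $u_1$ continuously to $|v|\le1$. The homotopy $u_0(\varphi_s(v),z)$ shows that $(u_1,\Xi)$ also has degree $\pm1$ on $\mathcal B$. Moreover,
\begin{equation}
\label{eq:zeros}
|v|=1\ \text{ and }\ u_1(v,z)=0\quad\Longrightarrow\quad|z|<1\ \text{ and }\ |\Xi(v)|^2>4/5.
\end{equation}

Put $b(v)=u_1(v,3\Xi(v))$. By \eqref{eq:zeros}, $b$ has no zero on the unit sphere, and the maps $(u_1(v,z),\Xi(v)-sz/3)$, $0\le s\le1$, have no zero on $\partial\mathcal B$. The map at $s=1$ deforms linearly to $(b(v),\Xi(v)-z/3)$ and then, since $|\Xi|<1$, to $(b(v),-z/3)$, again with no zero on $\partial\mathcal B$. Hence $b$ has degree $\pm1$ on the unit sphere. After composing $u_1$ with a reflection if necessary, the degree is $1$.

For $\theta\in\Theta$, $|v|=1$ and $0\le t\le1$, put
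\[
Y_t(\theta,v)=u_1\bigl(v,\ 3((1-t)\theta+t\,\Xi(v))\bigr).
\]
Then $Y_0=a(\theta)$ and $Y_1=b(v)$. Suppose that $Y_t(\theta,v)=0$ and $\theta\cdot\Xi(v)\ge-1/2$. Then \eqref{eq:zeros} gives
\[
\tfrac19>|(1-t)\theta+t\,\Xi(v)|^2\ge(1-t)^2-t(1-t)+\tfrac45t^2\ge\tfrac{11}{56},
\]
which is false. So all zeros of $Y_t$ lie in $O_\tau$. By Hopf's theorem we can continue the homotopy, without zeros, from $b(v)$ to $v$.

Define $Y$ to be $a(\theta)$ for $|v|\le1-\delta$ and $v/|v|$ for $|v|\ge1$. Across the shell between these sets, run the combined homotopy, evaluated at $v/|v|$. The zero set of the homotopy is compact and $O_\tau$ is open, so all zeros of $Y$ lie in $O_\tau$ when $\delta$ is small.
\end{proof}

\subsection{Integrating the formal gradient}
The set on which critical points are forbidden depends on $\theta$, and its topology may change with $\theta$. We deal with this by applying Theorem~\ref{thm:phillips} over the simplices of a fine triangulation of $\Theta$, on nested domains. Related $h$-principles for foliations are studied in \cite{Bertelson}.

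\begin{proposition}
\label{prop:integrate}
For every small $\tau>0$ there is a smooth function $P:\Theta\times\R^r\to\R$ that equals $|v|$ for $|v|\ge2$ and whose partial gradient $P_v$ vanishes only in $O_\tau$.
\end{proposition}

\begin{proof}
Take $Y$ from Proposition~\ref{prop:formal}. By compactness there is $\gamma>0$ with $(k+3)\gamma<1$ and $\{|Y|\le(k+3)\gamma\}\subset O_\tau$. Triangulate $\Theta$ so finely that $|Y(\theta,v)-Y(\theta',v)|<\gamma$ for all $v$ whenever $\theta$ and $\theta'$ lie in one simplex. For a simplex $\sigma$ of dimension $i\le k-1$, choose $\theta_\sigma\in\sigma$ and put
\[
Z_\sigma=\{v:|Y(\theta_\sigma,v)|>(i+1)\gamma\}.
\]
This open set contains $\{|v|\ge1\}$. It is not all of $\R^r$, since $Y(\theta_\sigma,\cdot)$ is the identity on the unit sphere and so has a zero. The choice of triangulation gives three further properties.
\begin{enumerate}
\item If $\theta\in\sigma$, then $Y(\theta,\cdot)$ restricts to an element of $\mathcal Y(Z_\sigma)$.
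\item If $\sigma'$ is a face of $\sigma$, then $Z_\sigma\subset Z_{\sigma'}$.
\item If $\theta\in\sigma$ and $|Y(\theta,v)|>(k+1)\gamma$, then $v\in Z_\sigma$.
\end{enumerate}

By induction on the dimension we construct maps $P^\sigma:\sigma\to\mathcal P(Z_\sigma)$ and homotopies in $\mathcal Y(Z_\sigma)$ from $\nabla P^\sigma$ to $Y|_\sigma$, both compatible with restriction to faces. Suppose that this has been done for the proper faces of $\sigma$. By the second property, these data restrict to a map $\partial\sigma\to\mathcal P(Z_\sigma)$ and a homotopy from its gradient to $Y|_{\partial\sigma}$. By the first property, $Y|_{\partial\sigma}$ extends over $\sigma$ in $\mathcal Y(Z_\sigma)$. The gradient map is a weak homotopy equivalence by Theorem~\ref{thm:phillips}, so both the map and the homotopy extend over $\sigma$.

By the third property, the maps $P^\sigma$ define one function on the open set $\{|Y|>(k+1)\gamma\}$, continuous together with its derivatives in $v$. Multiply it by a smooth cutoff that equals $1$ near $\{|Y|\ge(k+3)\gamma\}$ and is supported in $\{|Y|>(k+2)\gamma\}$. The result is defined on $\Theta\times\R^r$, equals $|v|$ for $|v|\ge2$, and has non-zero partial gradient on the compact set $\{|v|\le2\}\setminus O_\tau$. A sufficiently fine mollification in $\theta$ preserves these properties.
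\end{proof}

\subsection{Shrinking with uniform bounds}
The sets $O_\tau$ may become arbitrarily thin as $\tau\to0$, and Proposition~\ref{prop:integrate} gives no estimates. We therefore use it at a single scale $\tau_0$ and transport the result to all smaller scales. The transport is a flow towards the exceptional divisor of a resolution, a device familiar from the study of monodromy \cite{ACampo}. We need bounds on the transport maps only, and none on their inverses.

\begin{proposition}
\label{prop:shrink}
There is $R\in(2,3)$ with the following property. For every small $\tau_0>0$ there are a constant $C$ and a smooth family $\Psi_\tau$, $0<\tau\le\tau_0$, of diffeomorphisms of the ball $\{|v|\le R\}$ such that
\begin{enumerate}
\item $|\Psi_\tau(v)|=|v|$ in a fixed neighbourhood of the boundary,
\item $|D_v\Psi_\tau|+|\tau\,\partial_\tau\Psi_\tau|\le C$,
\item $|\Xi_\tau(\Psi_\tau(v))-\Xi_{\tau_0}(v)|<1/4$.
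\end{enumerate}
\end{proposition}

\begin{proof}
Near the compact set $\{t=0,\ |v|\le3\}$ in the $(t,v)$ space, let $J$ be the ideal generated by $t^N$ and the components of $H(tv)$. Apply Theorem~\ref{thm:hironaka} to the ideal $tJ$, whose zero set is $\{t=0\}$. We regard $t$ and $v$ as functions on the source of $\pi$, and we fix a Riemannian metric there. Each level set $\{t=\tau\}$ with $\tau>0$ is identified with a domain in the $v$ space.

Since $t\,\pi^*J$ is locally generated by a monomial, the ideal $\pi^*J$ is locally principal, and near each point of $\{t=0\}$ there are coordinates with
\begin{equation}
\label{eq:monomial}
t=(\text{unit})\cdot x_1^{\alpha_1}\cdots x_j^{\alpha_j},\qquad\alpha_i\ge1.
\end{equation}
Locally we have $(H(tv),t^N)=\omega\cdot(F,F_0)$, where $\omega$ generates $\pi^*J$ and $(F,F_0)$ is analytic and nowhere zero. On $\{t>0\}$ the function $\omega$ has no zero, and
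\[
\Xi_t(v)=\operatorname{sign}(\omega)\,F/|(F,F_0)|.
\]
Since $\pi$ is proper, $\Xi$ has bounded derivative in the chosen metric on the region $\mathcal W=\{0<t\le t_1,\ |v|\le R\}$, for any $R<3$ and small $t_1$.

By Sard's theorem we can choose $R\in(2,3)$ so that $R^2$ is a regular value of $|v|^2$ on every stratum of the normal crossing divisor $\{t=0\}$. At a point of the divisor with $|v|=R$, we may then take $|v|^2-R^2$ as one of the coordinates other than $x_1,\dots,x_j$ in \eqref{eq:monomial}. Cover the compact set $\{t=0,\ |v|\le R\}$ by finitely many relatively compact charts of the form \eqref{eq:monomial}. We require each of them either to be of this special kind or to have its closure in $\{|v|<R\}$. For small $t_1$ they cover the closure of $\mathcal W$.

On the part of each chart where $t>0$, take the vector field $\sum_{i\le j}\operatorname{sign}(x_i)\,\partial/\partial x_i$. Glue these fields with a smooth partition of unity to obtain a field $X$ on $\mathcal W$. The signs are locally constant on $\{t>0\}$, so $X$ is smooth, and $X$ and its covariant derivative are bounded. Also $X(|v|^2)=0$ near $\{|v|=R\}$.

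In each chart, the derivative of $\log t$ along the local field is $\sum_{i\le j}\alpha_i/|x_i|+O(1)$. In the same chart,
\[
|d\log t|\le C\sum_{i\le j}\frac1{|x_i|},\qquad\min_{i\le j}|x_i|\le C\,t^{1/(\alpha_1+\dots+\alpha_j)}.
\]
After decreasing $t_1$, each local field satisfies the two inequalities below, and hence so does their convex combination:
\begin{equation}
\label{eq:transverse}
X(\log t)\ge c\,|d\log t|,\qquad X(\log t)\ge c\,t^{-c}\qquad\text{on }\mathcal W.
\end{equation}

Let $\tau_0\le t_1$, and let $\Phi_s$ be the flow of $-X$. The field is tangent to $\{|v|=R\}$ and strictly decreases $t$. It therefore carries the ball in the level $\tau_0$ diffeomorphically onto the ball in each level $\tau\le\tau_0$. Call this diffeomorphism $\Psi_\tau$. The first assertion is then clear.

Let $T(v,\tau)$ be the time taken to reach level $\tau$ from the point $v$ of level $\tau_0$. The second inequality in \eqref{eq:transverse} gives $T\le C\tau_0^c$, with constants independent of $\tau_0$. Since $X$ and $d\Xi$ are bounded, the third assertion holds for small $\tau_0$.

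Now fix $\tau_0$. By Gronwall's inequality, $D_v\Phi_s(v)$ is bounded for $0\le s\le T(v,\tau)$, uniformly in $v$ and $\tau$. Differentiate the identity $\log t(\Phi_{T(v,\tau)}(v))=\log\tau$ and use \eqref{eq:transverse}. This gives
\[
|D_vT|\le\frac{|d\log t|\,|D_v\Phi_s|}{X(\log t)}\le C,\qquad|\tau\,\partial_\tau T|=\frac1{X(\log t)}\le C.
\]
The point $\Psi_\tau(v)$ is the $v$ component of $\pi(\Phi_{T(v,\tau)}(v))$, and $\pi$ has bounded derivative on $\mathcal W$. The second assertion follows.
\end{proof}

We now tie the scale to the group variable by putting $\tau=|z|^3$.

\begin{proposition}
\label{prop:W}
Let $\epsilon,\Lambda>0$. On some neighbourhood of the origin in $\R^r\times\R^k$ there is a continuous function $W(w,z)$, smooth away from the origin, such that
\begin{gather}
\bigl|W-\Lambda|w|\bigr|\le\epsilon|z|,\label{eq:W1}\\
|W_z|\le\epsilon+|z|\,|W_w|.\label{eq:W2}
\end{gather}
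Moreover, at every point other than the origin at which $|W_w|<\Lambda$,
\begin{equation}
\label{eq:W3}
z\ne0,\qquad|w|\le|z|,\qquad\frac z{|z|}\cdot H(w)<-\frac14\bigl(|H(w)|^2+|z|^{6N}\bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\tau_0$ small enough for Propositions~\ref{prop:integrate} and~\ref{prop:shrink}, and let $P$ be the function obtained at scale $\tau_0$. Choose smooth non-decreasing functions $\chi_1$ and $\chi_2$ with
\[
\chi_1(s)=\begin{cases}s-5,&s\le4,\\0,&s\ge6,\end{cases}\qquad
\chi_2(s)=\begin{cases}0,&s\le3,\\s,&s\ge4.\end{cases}
\]
For $z\ne0$ put $\theta=z/|z|$ and $\tau=|z|^3$. With a small constant $\epsilon'>0$, define
\[
W(w,z)=\begin{cases}
\epsilon'|z|\,\bigl(P(\theta,\Psi_\tau^{-1}(w/\tau))-5\bigr),&|w|\le R\tau,\\[2pt]
\epsilon'|z|\,\chi_1(|w|/\tau)+\Lambda\tau\,\chi_2(|w|/\tau),&|w|\ge R\tau.
\end{cases}
\]
The two formulas agree near $|w|=R\tau$, because $\Psi_\tau$ preserves the norm there and $2<R<3$. For $|w|\ge6\tau$ we have $W=\Lambda|w|$, and we use this formula also when $z=0$. Thus $W$ is smooth away from the origin, and all the assertions are trivial for $|w|\ge6\tau$. Elsewhere $|W-\Lambda|w||\le C\epsilon'|z|+C\Lambda|z|^3$. This gives \eqref{eq:W1}, and continuity at the origin, when $\epsilon'$ and $|z|$ are small.

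For $|w|\le R\tau$ we have the identity
\begin{equation}
\label{eq:identity}
W(\tau\Psi_\tau(v),z)=\epsilon'|z|\,(P(\theta,v)-5).
\end{equation}
By Proposition~\ref{prop:shrink}, $\partial_\tau(\tau\Psi_\tau)$ is bounded. Differentiating \eqref{eq:identity} in $z$ with $v$ fixed therefore gives $|W_z|\le C\epsilon'+C|z|^2|W_w|$. For $R\tau\le|w|\le6\tau$, differentiating $W(\tau v,z)$ in the same way gives $|W_z|\le C\epsilon'+C\Lambda|z|^2+C|z|^2|W_w|$. The constants do not depend on $\epsilon'$. We fix $\epsilon'$ small and then take $|z|$ small to obtain \eqref{eq:W2}.

For $|w|\ge4\tau$ the radial derivative of $W$ is at least $\Lambda$. For $R\tau\le|w|\le4\tau$ it is at least $\epsilon'/|z|^2$, which exceeds $\Lambda$ for small $z$. For $|w|\le R\tau$, write $w=\tau\Psi_\tau(v)$ and differentiate \eqref{eq:identity} in $v$. This gives
\[
\epsilon'|z|\,|P_v(\theta,v)|\le C\tau\,|W_w|.
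\]
Outside $O_{\tau_0}$ we have $|P_v|\ge c$ by compactness, and so $|W_w|\ge c\epsilon'/|z|^2\ge\Lambda$ for small $z$. Hence $|W_w|<\Lambda$ is possible only when $|w|\le R\tau\le|z|$ and $(\theta,v)\in O_{\tau_0}$. In that case the third assertion of Proposition~\ref{prop:shrink} gives $\theta\cdot\Xi_\tau(w/\tau)<-1/4$, which is the last inequality in \eqref{eq:W3}.
\end{proof}

\subsection{The feedback and its Lyapunov function}
We prove stabilizability together with the statement on jets, with $d=3N$. Consider a smooth control affine system with the same $d$-jets as $\Sigma$. Apply the transformations of Proposition~\ref{prop:normal} to it, and then take $\dot w$ as its input. The result is \eqref{eq:normal} with an additional term $e(x,u)$ in the equations for $\eta$ and $z$, where $|e|\le C|x|^{3N+1}$ for $|u|\le1$. For $\Sigma$ itself $e=0$.

Let $D^+$ denote the upper right Dini derivative along a solution. The form of $\mathcal M(0)$ gives a constant $K_0$ such that, near the origin,
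\begin{equation}
\label{eq:zdot}
|H(w)|\le K_0|w|,\qquad|\dot z-H(w)|\le K_0(|\eta|+|u|)+\tfrac1{32}|H|+|e|.
\end{equation}
Let $\|\eta\|$ be a large multiple of the square root of a quadratic Lyapunov function for $A_0$. We have $\dot\eta=A_0\eta+O(|u|+|e|)+O(|x|)(|\eta|+|H|)$. So there is a constant $K_1$ such that, on a smaller neighbourhood,
\begin{equation}
\label{eq:etadot}
D^+\|\eta\|\le-(3K_0+1)|\eta|+K_1(|u|+|e|)+\tfrac1{32}|H|.
\end{equation}

Take $W$ from Proposition~\ref{prop:W} with $\epsilon=1/64$ and $\Lambda=2(7K_0+K_1+1)$. Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and equal to $1$ on $[1,\infty)$. Put $\rho=(|w|^2+|z|^2)^{1/2}$ and define
\begin{equation}
\label{eq:feedback}
u=-\rho\,\beta\!\left(\frac{|W_w|}\Lambda\right)\frac{W_w}{|W_w|},\qquad V=|z|+W(w,z)+\|\eta\|,
\end{equation}
where $u=0$ if $\rho=0$ or $W_w=0$. The feedback is smooth for $\rho>0$ and satisfies $|u|\le\rho$, so it is continuous and vanishes at the origin. By \eqref{eq:W1}, $c|x|\le V\le C|x|$. We shrink the neighbourhood so that $|\dot z|\le1/2$ and $\Lambda|z|\le\epsilon$. From \eqref{eq:zdot},
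\begin{equation}
\label{eq:zbound}
|\dot z|\le2|H|+K_0(|\eta|+|u|)+|e|.
\end{equation}
We estimate $D^+V$ in three cases.

\emph{Case 1: $\rho>0$ and $|W_w|\ge\Lambda$.} Here $|u|=\rho$ and $W_w\cdot u=-\rho|W_w|$. By \eqref{eq:W2} and $|z|\le\rho$,
\[
D^+(|z|+W)\le(1+\epsilon+|z||W_w|)\,|\dot z|-\rho|W_w|\le2|\dot z|-\tfrac12\Lambda\rho.
\]
Combine this with \eqref{eq:etadot}, \eqref{eq:zbound} and $|H|\le K_0\rho$ to obtain
\[
D^+V\le-\bigl(\tfrac12\Lambda-7K_0-K_1\bigr)\rho-|\eta|+(2+K_1)|e|=-\rho-|\eta|+(2+K_1)|e|.
\]

\emph{Case 2: $\rho>0$ and $|W_w|<\Lambda$.} Now \eqref{eq:W3} holds, and $|W_z|\le1/32$ by \eqref{eq:W2}. Either $u=0$ or $|W_w|\ge\Lambda/2$, so $W_w\cdot u\le-\Lambda|u|/2$. Therefore
\[
D^+(|z|+W)\le-\tfrac14|H|+|\dot z-H|+\tfrac1{32}|\dot z|-\tfrac12\Lambda|u|.
\]
Together with \eqref{eq:zdot}, \eqref{eq:etadot} and \eqref{eq:zbound} this gives
\[
D^+V\le-\tfrac18|H|-|\eta|+(2+K_1)|e|.
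\]
Moreover, \eqref{eq:W3} gives $|H|\ge|z|^{3N}/4\ge c\rho^{3N}$.

\emph{Case 3: $\rho=0$.} Here $H=0$ and $\dot w=u=0$. By \eqref{eq:W1}, $D^+(|z|+W)\le(1+\epsilon)|\dot z|$. Hence $D^+V\le-|\eta|+(2+K_1)|e|$.

In all three cases $D^+V\le-c|x|^{3N}+C|x|^{3N+1}$. On a small neighbourhood of the origin we therefore have $D^+V\le-cV^{3N}$ along every solution of the closed loop. Since $V$ is continuous and comparable to $|x|$, the origin is locally asymptotically stable. This completes the proof of Theorem~\ref{thm:main}.

\begin{Remark}
No connection is required to be flat. The curvature of the control distribution enters only through the terms in \eqref{eq:zdot} and \eqref{eq:etadot} that are proportional to $|u|$. Wherever $u\ne0$, these terms are dominated by $W_w\cdot u$. The symmetry is used only to obtain the normal form \eqref{eq:normal}.
\end{Remark}

\subsection{Proofs of the corollaries}
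For Corollary~\ref{cor:explicit}, apply the first paragraph of the proof of Proposition~\ref{prop:degree} to $\cH$. It shows that Coron's condition fails if $r<\kappa$, and that it forces an isolated zero of degree $\pm1$ if $r=\kappa$. Conversely, an isolated zero of degree $\pm1$ implies Coron's condition. In degrees at most three, every integral homology class is represented by a map from a closed oriented manifold, and such manifolds are stably parallelizable. So the stable Hurewicz homomorphism is onto in those degrees, and for $\kappa\le4$ the homological condition is equivalent to Coron's condition. All three statements now follow from Theorem~\ref{thm:main}.

For Corollary~\ref{cor:integral}, the necessity argument at the start of this section does not use that the system is control affine. For sufficiency, adjoin the equation $\dot v=u$. The resulting system is analytic and control affine, has independent input vector fields, and is invariant under translations in $z$. Its quotient $\dot y=g(y,v)$, $\dot v=u$ has a stabilizable linearization by the Hautus test. Its steady-state map is the restriction of $h$ to $\{g=0\}$, so Theorem~\ref{thm:main} applies.

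\section{Conclusion}
\label{sec:conc}
For analytic control affine systems with independent input vector fields, we have solved the lifting problem of \cite{Source} for symmetry quotients with stabilizable linearization. Stabilizability lifts exactly when the steady-state map satisfies Coron's condition, and it then persists under perturbations of sufficiently high order. The same condition characterizes dynamic stabilizability, so a system of this class inherits stabilizability from any system of which it is a quotient.

The result is local. The feedback comes from an existence argument, and it need not be differentiable at the equilibrium. Example~\ref{ex:sharp} shows that quotients with uncontrollable modes on the imaginary axis present further obstructions, which remain to be identified. We also do not know whether the equivalence of the first and third statements of Theorem~\ref{thm:main} extends from analytic to all smooth invariant systems.

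\end{document}
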